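# The modified Liu-Storey scheme for Lipschitz monotone systems without a solvability assumption: an exact criterion for mean-square convergence of the residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiri, Waziri and Ahmed (2023) proved that their modified Liu-Storey projection scheme satisfies $\liminf\|F(x_k)\|=0$ when $F$ is monotone, Lipschitz continuous and has a zero in the convex feasible set $\Phi$. In this article, the existence of a zero is not assumed. The analysis covers all search directions that give sufficient descent and are bounded by a multiple of the residual. For Lipschitz monotone $F$, we show that the mean square of the residuals tends to zero if and only if a number $\nu$, determined by $F$ and $\Phi$ alone, vanishes. Sufficiency needs only uniform continuity. If $F$ is uniformly continuous and $-F$ points into $\Phi$, as it does for $\Phi=\mathbf R^n$, then $\liminf\|F(x_k)\|=0$ exactly when $\inf_\Phi\|F\|=0$. For Lipschitz $F$, we also bound the residuals in terms of any feasible point with residual $\delta$ at distance $D$ from the start. The scheme reaches accuracy $O(\delta)$ in the inward case and $O(\delta+\sqrt{\delta D})$ in general. The term $\sqrt{\delta D}$ is unavoidable for any method whose number of evaluations is subexponential in the dimension.

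**AMS subject classifications (2020):** Primary 90C30; Secondary 47H05, 65H10.

**Keywords:** Nonlinear monotone equations; Projection method; Convex constraint; Inconsistent system; Resolvent; Complexity.

## 1 Introduction

The subject of this article is the constrained system

$$F(x)=0,\qquad x\in\Phi. \tag{1}$$

Here $\Phi\subseteq\mathbf R^n$ is nonempty, closed and convex, and $F:\mathbf R^n\to\mathbf R^n$ is continuous and monotone, that is,

$$(F(x)-F(y))^T(x-y)\ge0,\qquad \forall x,y\in\mathbf R^n. \tag{2}$$

Systems of this kind often have no solution. Noise in a blurred image can move every zero of $F$ out of the set of admissible images. In logistic regression with separable data, the gradient takes arbitrarily small values but never vanishes.

For large $n$, a popular approach to (1) combines a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [18]. With $F_k=F(x_k)$, the directions are commonly designed so that

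$$F_k^Td_k\le-\tau\|F_k\|^2,\qquad \|d_k\|\le\vartheta\|F_k\|, \tag{3}$$

for constants $\tau,\vartheta>0$. Kiri, Waziri and Ahmed [11] derived such a scheme, MLSTM, from the Liu-Storey method [13]. Their main theorem gives $\liminf\|F_k\|=0$ if $F$ is Lipschitz continuous and (1) is solvable.

Stronger results are known for related schemes. Gonçalves and Menezes [7] treated general safeguarded directions and inexact projections. Ibrahim et al. [9] allowed pseudomonotone mappings that are not Lipschitz continuous, and Hamiss et al. [8] removed Lipschitz continuity for a spectral scheme. For unconstrained systems, Kimiaei et al. [10] obtained the best-iterate rate $O(k^{-1/2})$ under conditions of type (3), with linear convergence under an error bound. Yoon et al. [20] gave rates for the direction $-F_k$ under Hölder and generalized Lipschitz conditions. As far as we know, all residual convergence theorems for this family assume a solution, since their proofs track the distance to it. For a hybrid projection-proximal method, the iterates are known to be unbounded when there is no zero [19].

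Unsolvable problems are much better understood for methods that iterate a single nonexpansive map. There Pazy's theorem [16] applies, and it underlies infeasibility detection for splitting methods [1, 4]. A conjugate gradient projection step has memory and uses a discontinuous backtracking rule, so that theory does not apply to it.

Our aim is to replace solvability in the theorem of [11] by an exact condition. Let $J=(I+F)^{-1}$, let $P_\Phi$ be the projection onto $\Phi$, and consider the reference sequence

$$u_0=u\in\Phi,\qquad u_{j+1}=P_\Phi(Ju_j),\qquad p_j=u_j-Ju_j=F(Ju_j). \tag{4}$$

This is the composition of two resolvents studied in [5], and it is used only in the analysis. Let $\nu$ be the upper limit of the root mean square of $\|p_j\|$. We prove the following results for all directions satisfying (3).

* For Lipschitz $F$, the partial sums of $\|F_k\|^2$ and of $\|p_j\|^2$ bound each other, up to constants and a constant rescaling of the index. Hence the residuals vanish in mean square if and only if $\nu=0$. The "if" part holds for uniformly continuous $F$ (Theorem 1). The condition is made explicit for inward mappings, affine mappings and gradients of convex functions that are bounded below (Corollary 1).
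* For Lipschitz $F$, the residuals obey explicit bounds in terms of any feasible approximate zero (Theorem 2).
* For general constraints, the accuracy reached is optimal in order among all methods that use subexponentially many evaluations in $n$ (Theorem 3).

The idea of comparing two discretizations at equal elapsed time comes from nonlinear semigroup theory [12, 17]. What we add is a two-sided comparison of the sums of squared residuals, valid for an explicit line search scheme with constraints.

Section 2 studies the number $\nu$. Section 3 contains the algorithm and its convergence analysis. Section 4 examines the sharpness of the results, Section 5 gives two applications, and Section 6 concludes.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $F$ is continuous and monotone on $\mathbf R^n$. Each result specifies which, if either, of the following assumptions it needs.

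**(A1)** $F$ is uniformly continuous on $\mathbf R^n$.

**(A2)** $F$ is Lipschitz continuous on $\mathbf R^n$ with constant $L$.

Both are used through the inequality

$$\|F(x)-F(y)\|\le L\|x-y\|+\eta,\qquad\forall x,y\in\mathbf R^n. \tag{5}$$

Under (A2) it holds with $\eta=0$. Under (A1) it holds for every $\eta>0$ with some $L=L(\eta)$, as one sees by cutting the segment $[x,y]$ into short pieces.

The normal cone at $x\in\Phi$ is $N_\Phi(x)=\{\xi:\xi^T(v-x)\le0\ \forall v\in\Phi\}$. The projection $P_\Phi$ is nonexpansive, and $a-P_\Phi(a)\in N_\Phi(P_\Phi(a))$ for all $a$. We call $F$ *inward* if

$$F(x)^T\xi\ge0\qquad\text{for all }x\in\Phi,\ \xi\in N_\Phi(x).$$

This always holds for $\Phi=\mathbf R^n$. It also holds if $I-F$ maps $\Phi$ into itself, as it does for complementarity residuals $F(x)=\min\{x,G(x)\}$ on $\Phi=\mathbf R^n_+$.

By Minty's theorem [14], $J$ is single-valued and defined on all of $\mathbf R^n$. From (2),

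$$\|Jx-Jy\|^2+\|(x-Jx)-(y-Jy)\|^2\le\|x-y\|^2. \tag{6}$$

For the sequence (4), define

$$\Lambda_u(m)=\sum_{j<m}\|p_j\|^2,\qquad \nu=\limsup_{m\to\infty}\sqrt{\Lambda_u(m)/m}\in[0,\infty]. \tag{7}$$

**Lemma 1.** The number $\nu$ does not depend on $u\in\Phi$. Moreover:

(a) If $F$ is inward, then $J(\Phi)\subseteq\Phi$, $\|p_j\|\le\|F(u)\|$ for all $j$, and $\nu=\inf_\Phi\|F\|=\inf_{x\in\Phi}\|x-Jx\|$.

(b) If $F(v)=0$ for some $v\in\mathbf R^n$, then $\nu\le\operatorname{dist}(v,\Phi)$.

(c) Let $F=\nabla f$, with $f$ convex and bounded below. If $\inf_\Phi f=\inf_{\mathbf R^n}f$, then $\nu=0$. Under (A1) the converse holds.

*Proof.* Let primes denote the sequence (4) started at $u'$. By (6),

$$\|u_{j+1}-u'_{j+1}\|^2\le\|u_j-u_j'\|^2-\|p_j-p_j'\|^2.$$

Thus $\sum_j\|p_j-p'_j\|^2\le\|u-u'\|^2$, and $|\sqrt{\Lambda_u(m)}-\sqrt{\Lambda_{u'}(m)}|\le\|u-u'\|$. So $\nu$ is independent of $u$.

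(a) Let $x\in\Phi$. A variational inequality with a continuous strongly monotone mapping on a nonempty closed convex set has a solution [6, Theorem 2.3.3]. Hence there is $z\in\Phi$ with $\xi=x-z-F(z)\in N_\Phi(z)$. Then

$$\|\xi\|^2=\xi^T(x-z)-\xi^TF(z)\le0,$$

so $Jx=z\in\Phi$. Applying (2) to $x$ and $Jx$, with $x-Jx=F(Jx)$, gives $\|F(Jx)\|\le\|F(x)\|$. Therefore

$$\inf_\Phi\|F\|\le\|x-Jx\|\le\|F(x)\|.$$

Also $u_{j+1}=Ju_j$, so $\inf_\Phi\|F\|\le\|p_j\|=\|F(u_{j+1})\|\le\|F(u)\|$. Taking infima over $x$ and $u$ proves (a).

(b) Put $\xi_j=Ju_j-u_{j+1}\in N_\Phi(u_{j+1})$. For any $v\in\mathbf R^n$,

$$\xi_j^T(u_{j+1}-v)\ge\xi_j^T(P_\Phi(v)-v)\ge-\|\xi_j\|\operatorname{dist}(v,\Phi).$$

Expanding the squared norms of $u_j-v=(Ju_j-v)+p_j$ and $Ju_j-v=(u_{j+1}-v)+\xi_j$, we obtain

$$\|u_{j+1}-v\|^2\le\|u_j-v\|^2-\|p_j\|^2-2p_j^T(Ju_j-v)+2\|\xi_j\|\operatorname{dist}(v,\Phi)-\|\xi_j\|^2. \tag{8}$$

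The last two terms add up to at most $\operatorname{dist}(v,\Phi)^2$. If $F(v)=0$, then $p_j^T(Ju_j-v)\ge0$ by (2). Averaging (8) over $j<m$ proves (b).

(c) Convexity gives $p_j^T(Ju_j-v)\ge f(Ju_j)-f(v)$. For $v\in\Phi$, averaging (8) yields $\nu^2\le2(f(v)-\inf_{\mathbf R^n} f)$, which proves the first claim.

Conversely, let $\nu=0$ and let (5) hold. Since $u_j\in\Phi$, we have $\|\xi_j\|\le\|p_j\|$ and

$$f(Ju_j)\ge f(u_j)-F(u_j)^Tp_j\ge\inf_\Phi f-(1+L)\|p_j\|^2-\eta\|p_j\|.$$

The means of $\|p_j\|^2$ and of $\|p_j\|$ tend to zero. Averaging (8) therefore gives $\inf_\Phi f\le f(v)$ for every $v\in\mathbf R^n$. □

## 3 Motivation, algorithm and global convergence

When (1) is solvable, each iteration reduces the squared distance to a solution. Without a solution, we measure the distance to a point that moves along the reference sequence. Both sequences decrease this squared distance through their own residuals, and their interaction is bounded by a product of the two residuals. This symmetry leads to estimates in both directions.

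**Algorithm 1.**

**Step 0:** Choose $x_0\in\Phi$, $\beta,\sigma>0$, $\rho\in(0,1)$ and $\varsigma\in(0,2)$. Set $k=0$.

**Step 1:** If $F_k=0$, stop. Otherwise choose $d_k$ satisfying (3).

**Step 2:** Set $z_k=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with

$$-F(x_k+td_k)^Td_k\ge\sigma t\|d_k\|^2. \tag{9}$$

**Step 3:** With $g_k=F(z_k)$ and $b_k=g_k^T(x_k-z_k)$, set

$$\lambda_k=\frac{\varsigma b_k}{\|g_k\|^2},\qquad x_{k+1}=P_\Phi(x_k-\lambda_kg_k). \tag{10}$$

**Step 4:** Increase $k$ by one and return to Step 1.

A finite run solves (1), so we consider infinite runs. The upper bounds on the residuals proved below also hold for a finite run up to its termination.

The MLSTM scheme of [11], with zero tolerance, is Algorithm 1 with $d_0=-F_0$ and

$$d_k=-\gamma_kF_k+\frac{(F_k^T\bar y_{k-1})d_{k-1}-(F_k^Td_{k-1})\bar y_{k-1}}{\max\{-d_{k-1}^TF_{k-1},\ \zeta_1\|\bar y_{k-1}\|\|d_{k-1}\|\}},\qquad \gamma_k=\max\Big\{\frac{\zeta_2\|s_{k-1}\|^2}{s_{k-1}^T\bar y_{k-1}},\ \zeta_3\Big\}. \tag{11}$$

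Here $s_{k-1}=x_k-x_{k-1}$, $\bar y_{k-1}=F_k-F_{k-1}+rs_{k-1}$, $r,\zeta_1>0$ and $\zeta_2,\zeta_3\in(0,1)$. For an unsolvable system, $s_{k-1}=0$ can occur, and then $\gamma_k$ is undefined. In that case we set $d_k=-F_k$.

The next lemma is contained in [11]. We include the argument to show that it does not use solvability.

**Lemma 2.** The MLSTM directions satisfy (3) with $\tau=\zeta_3$ and $\vartheta=\max\{1,\zeta_2/r\}+2/\zeta_1$.

*Proof.* The claim is clear if $d_k=-F_k$. Otherwise (2) gives $s_{k-1}^T\bar y_{k-1}\ge r\|s_{k-1}\|^2>0$, so $\zeta_3\le\gamma_k\le\max\{1,\zeta_2/r\}$. By induction, the denominator in the formula for $d_k$ is positive. The fraction is orthogonal to $F_k$ and has norm at most $2\|F_k\|/\zeta_1$. □

**Lemma 3.** Algorithm 1 is well defined, and for all $k$,

$$\sigma\|x_k-z_k\|^2\le b_k\le\frac{\|F_k\|^2}{\sigma},\qquad 0<\lambda_k\le\frac\varsigma\sigma,\qquad\lambda_k\|g_k\|\le\varsigma\|x_k-z_k\|. \tag{12}$$

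Suppose that (5) holds, and put

$$c_0=\min\Big\{\beta\tau,\frac{\rho\tau}{2\vartheta(L+\sigma)}\Big\},\qquad M=\frac{(2+L/\sigma)^2}{\sigma c_0^2},\qquad\kappa=1+\frac{2\vartheta}{\tau}\Big(1+\frac L\sigma\Big).$$

Whenever $\|F_k\|\ge2\vartheta\eta/\tau$, we have

$$\|x_k-z_k\|\ge c_0\|F_k\|,\qquad b_k\ge\sigma c_0^2\|F_k\|^2,\qquad\lambda_k\ge\varsigma/M. \tag{13}$$

For every $k$, we have

$$\|g_k\|\le\sqrt{Mb_k}+\kappa\eta. \tag{14}$$

*Proof.* By (3) and continuity, (9) holds for small $t>0$. It gives $b_k\ge\sigma\|x_k-z_k\|^2>0$, so $g_k\neq0$. By (2),

$$b_k\le F_k^T(x_k-z_k)\le\|F_k\|\sqrt{b_k/\sigma}.$$

Similarly, $b_k\le\|g_k\|\|x_k-z_k\|\le\|g_k\|\sqrt{b_k/\sigma}$. These inequalities prove (12). In particular $\|x_k-z_k\|\le\|F_k\|/\sigma$, and (5) gives

$$\|g_k\|\le(1+L/\sigma)\|F_k\|+\eta. \tag{15}$$

If $\|F_k\|<2\vartheta\eta/\tau$, then (15) gives $\|g_k\|\le\kappa\eta$, and (14) holds.

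Now let $\|F_k\|\ge2\vartheta\eta/\tau$. If $t_k=\beta$, then $t_k\|d_k\|\ge\beta\tau\|F_k\|$ by (3). Otherwise $t_k/\rho$ violates (9), and so

$$\tau\|F_k\|^2\le-F_k^Td_k\le(L+\sigma)\frac{t_k}{\rho}\|d_k\|^2+\eta\|d_k\|\le\frac{(L+\sigma)\vartheta}{\rho}\,t_k\|d_k\|\|F_k\|+\frac\tau2\|F_k\|^2.$$

In both cases $t_k\|d_k\|\ge c_0\|F_k\|$, whence $b_k\ge\sigma c_0^2\|F_k\|^2$. Since (3) forces $\tau\le\vartheta$, we have $\eta\le\|F_k\|$. Then (15) gives $\|g_k\|^2\le Mb_k$, which proves $\lambda_k\ge\varsigma/M$ and (14). □

The two sequences advance with different step lengths. We therefore need an estimate that holds at every point of a step.

**Lemma 4.** Let $x\in\Phi$, $z\in\mathbf R^n$, $g=F(z)$ and $b=g^T(x-z)$. Suppose $\lambda\|g\|^2=\varsigma b$, with $\lambda>0$ and $\varsigma\in(0,2)$. Put

$$x^+=P_\Phi(x-\lambda g),\qquad w=\frac{x-x^+}{\lambda},\qquad\xi=w-g,\qquad q(s)=b+\lambda\xi^Tw-s\|w\|^2.$$

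Then, for all $s\in[0,\lambda]$ and $v\in\Phi$,

$$w^T(x-sw-v)\ge q(s)+g^T(z-v),\qquad\int_0^sq(t)\,dt\ge\Big(1-\frac\varsigma2\Big)bs. \tag{16}$$

*Proof.* Since $w=g+\xi$ and $x-sw-x^+=(\lambda-s)w$,

$$w^T(x-sw-v)=\big[b-sg^Tw+(\lambda-s)\xi^Tw\big]+g^T(z-v)+\xi^T(x^+-v).$$

The bracket equals $q(s)$. The last term is nonnegative, because $\lambda\xi=x-\lambda g-x^+\in N_\Phi(x^+)$. This proves the first inequality. For the second, we use $s\le\lambda$ and $g=w-\xi$ to get

$$\int_0^sq(t)\,dt\ge s\Big(b+\lambda\xi^Tw-\frac\lambda2\|w\|^2\Big)=s\Big(b-\frac\lambda2\|g\|^2+\frac\lambda2\|\xi\|^2\Big)\ge\Big(1-\frac\varsigma2\Big)bs.\qquad\square$$

Let $T_k=\sum_{i<k}\lambda_i$. Let $X$ and $U$ be the piecewise linear paths with nodes $X(T_k)=x_k$ and $U(j)=u_j$. Both lie in $\Phi$. Define the step functions $b(t)=b_k$ on $[T_k,T_{k+1})$ and $p(t)=p_j$ on $[j,j+1)$, and put

$$B(T)=\int_0^Tb(t)\,dt,\qquad\Lambda_u(T)=\int_0^T\|p(t)\|^2dt.$$

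The second definition agrees with (7) at integers.

**Lemma 5.** Suppose that (5) holds, and let $K=\sqrt M+3/\sqrt\sigma$. For every $u\in\Phi$ and $T=T_k$, $k\ge0$,

$$\|X(T)-U(T)\|^2+(2-\varsigma)B(T)+\Lambda_u(T)\le\|x_0-u\|^2+2K\sqrt{B(T)\Lambda_u(T)}+2\kappa\eta\sqrt{T\Lambda_u(T)}. \tag{17}$$

*Proof.* Lemma 4 applies to each step (10). It also applies to each step (4), with $x=u_j$, $z=Ju_j$, $g=p_j$, $b=\|p_j\|^2$, and with $\lambda$ and $\varsigma$ replaced by $1$. Join the functions $q$ of successive steps to obtain a function $Q$ along $X$ and a function $\hat Q$ along $U$. The integral bound in (16) also covers an incomplete last step, so

$$2\int_0^TQ\,dt\ge(2-\varsigma)B(T),\qquad 2\int_0^T\hat Q\,dt\ge\Lambda_u(T). \tag{18}$$

Let $t\in(T_i,T_{i+1})\cap(j,j+1)$. Apply the first inequality of (16) to $X$ with $v=U(t)$, and to $U$ with $v=X(t)$. Adding the results gives

$$\begin{aligned}\frac12\frac{d}{dt}\|X-U\|^2+Q+\hat Q&\le-g_i^T(z_i-U)-p_j^T(Ju_j-X)\\&=-(g_i-p_j)^T(z_i-Ju_j)+g_i^T(U-Ju_j)+p_j^T(X-z_i).\end{aligned}$$

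The first term in the last line is nonpositive by (2), because $g_i=F(z_i)$ and $p_j=F(Ju_j)$.

Both $u_j$ and $u_{j+1}=P_\Phi(Ju_j)$ are within distance $\|p_j\|$ of $Ju_j$. Hence $\|U(t)-Ju_j\|\le\|p_j\|$. Also, by (12),

$$\|X(t)-z_i\|\le\|x_i-z_i\|+\lambda_i\|g_i\|\le3\sqrt{b_i/\sigma}.$$

Together with (14), these bounds show that, for all but finitely many $t\in[0,T]$,

$$\frac12\frac{d}{dt}\|X-U\|^2+Q+\hat Q\le K\sqrt{b(t)}\,\|p(t)\|+\kappa\eta\|p(t)\|.$$

Integration, (18) and the Cauchy-Schwarz inequality give (17). □

We can now prove the main result. Write $S_k=\sum_{j<k}\|F_j\|^2$.

**Theorem 1.** Let $\{x_k\}$ be generated by Algorithm 1, for example by MLSTM. System (1) is not assumed to be solvable.

(a) If (A1) holds and $\nu=0$, then $S_k/k\to0$. In particular, $\liminf_{k\to\infty}\|F_k\|=0$.

(b) If (A2) holds, there are a constant $C$ and a positive integer $N$, depending only on $L,\tau,\vartheta,\beta,\rho,\sigma,\varsigma$, such that for all $u\in\Phi$ and $k\ge1$,

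$$S_k\le C\big(\|x_0-u\|^2+\Lambda_u(Nk)\big),\qquad\Lambda_u(k)\le C\big(\|x_0-u\|^2+S_{Nk}\big). \tag{19}$$

Consequently,

$$\frac{\nu^2}{CN}\le\limsup_{k\to\infty}\frac1k\sum_{j<k}\|F_j\|^2\le CN\nu^2,$$

and $S_k/k\to0$ if and only if $\nu=0$.

*Proof.* Fix $L$ and $\eta$ satisfying (5). Put

$$D=\|x_0-u\|,\qquad a=2-\varsigma,\qquad c_1=\varsigma\sigma c_0^2/M,\qquad N=\lceil\max\{\varsigma/\sigma,\ M/\varsigma\}\rceil.$$

By (12), $T_k\le Nk$. Inserting $2K\sqrt{B\Lambda_u}\le\frac a2B+\frac{2K^2}{a}\Lambda_u$ into (17) gives

$$\frac a2\sum_{j<k}\lambda_jb_j=\frac a2B(T_k)\le D^2+\frac{2K^2}{a}\Lambda_u(Nk)+2\kappa\eta\sqrt{Nk\,\Lambda_u(Nk)}. \tag{20}$$

By (13), each $j$ satisfies $\|F_j\|<2\vartheta\eta/\tau$ or $c_1\|F_j\|^2\le\lambda_jb_j$. Hence

$$S_k\le k\Big(\frac{2\vartheta\eta}{\tau}\Big)^2+\frac{B(T_k)}{c_1}. \tag{21}$$

(a) Take any $\eta>0$ and $L=L(\eta)$. Since $\nu=0$, the right side of (20) is $o(k)$. By (21), $\limsup S_k/k\le(2\vartheta\eta/\tau)^2$. The iterates do not depend on $\eta$, so we may let $\eta\to0$.

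(b) Take $\eta=0$. Then (20) and (21) give the first inequality in (19). For the second, insert $2K\sqrt{B\Lambda_u}\le\frac12\Lambda_u+2K^2B$ into (17) at $T=T_{Nk}$. Now (13) holds at every iteration, so $T_{Nk}\ge Nk\varsigma/M\ge k$. Using (12), we obtain

$$\Lambda_u(k)\le\Lambda_u(T_{Nk})\le2D^2+4K^2B(T_{Nk})\le2D^2+\frac{4K^2\varsigma}{\sigma^2}S_{Nk}.$$

The remaining claims follow on dividing (19) by $k$. □

**Note:** If $\tilde x$ solves (1), then $\Lambda_{\tilde x}\equiv0$, and (19) gives $\sum_k\|F_k\|^2\le C\|x_0-\tilde x\|^2$. So Theorem 1 contains the theorem of [11]. It also shows that, under (A2), mean-square convergence for one run implies it for every starting point, every choice of parameters and every direction rule satisfying (3).

**Corollary 1.** (a) Suppose that (A1) holds and that $F$ is inward or affine. Then

$$\inf_{x\in\Phi}\|F(x)\|=0\iff\liminf_{k\to\infty}\|F_k\|=0\iff S_k/k\to0.$$

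(b) Suppose that (A2) holds and $F=\nabla f$, with $f$ convex and bounded below. Then $S_k/k\to0$ if and only if $\inf_\Phi f=\inf_{\mathbf R^n}f$.

*Proof.* In (a), the implications from right to left are immediate, since $x_k\in\Phi$. Let $\inf_\Phi\|F\|=0$. If $F$ is inward, then $\nu=0$ by Lemma 1(a). If $F$ is affine, its range is closed, so its zero set $Z\subseteq\mathbf R^n$ is nonempty. Also, $\operatorname{dist}(x,Z)$ is at most a constant multiple of $\|F(x)\|$. Hence $\inf_{v\in Z}\operatorname{dist}(v,\Phi)=0$, and $\nu=0$ by Lemma 1(b). In both cases Theorem 1(a) applies. Part (b) follows from Lemma 1(c) and Theorem 1(b). □

The next theorem gives bounds that do not involve the reference sequence.

**Theorem 2.** Suppose that (A2) holds. Let $u\in\Phi$ be arbitrary, $\delta=\|F(u)\|$ and $D=\|x_0-u\|$. There is a constant $C'$, depending only on $L,\tau,\vartheta,\beta,\rho,\sigma,\varsigma$, such that for all $k\ge1$,

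$$\min_{j<k}\|F_j\|^2\le C'\Big(\delta^2+\delta D+\frac{D^2}{k}\Big). \tag{22}$$

If $F$ is inward, then

$$\frac1k\sum_{j<k}\|F_j\|^2\le C'\Big(\delta^2+\frac{D^2}{k}\Big), \tag{23}$$

and $(x_0-x_k)/T_k$ converges to a vector of norm exactly $\inf_\Phi\|F\|$.

*Proof.* We use Lemma 3 with $\eta=0$ and keep the constants $a$ and $c_1$ from the previous proof. By (2) and (12),

$$g_j^T(x_j-u)\ge b_j+F(u)^T(z_j-u)\ge b_j-\delta\|x_j-u\|-\delta\sqrt{b_j/\sigma}.$$

Since $P_\Phi$ is nonexpansive and $\lambda_j\|g_j\|^2=\varsigma b_j$, it follows that

$$\|x_{j+1}-u\|^2\le\|x_j-u\|^2-\lambda_j\Big[ab_j-2\delta\|x_j-u\|-2\delta\sqrt{b_j/\sigma}\Big].$$

Let $b_*=\max\{8\delta D/a,\ 64\delta^2/(\sigma a^2)\}$. If $b_j<b_*$ for some $j<k$, then (13) gives (22). Otherwise, induction on $j<k$ shows that $\|x_j-u\|\le D$ and that the bracket is at least $ab_j/2$. Then $c_1S_k\le\sum_{j<k}\lambda_jb_j\le2D^2/a$, and (22) follows again.

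Now let $F$ be inward. Lemma 1(a) gives $\Lambda_u(T)\le\delta^2T$, so (23) follows from (19).

Pazy's theorem [16] states that if $G$ is a nonexpansive self-map of a nonempty closed convex set $\Phi$, then $G^ju/j$ converges to a vector of norm $\inf_{x\in\Phi}\|x-Gx\|$. By Lemma 1(a), it applies to $G=J$. Hence $U(T)/T$ converges to a vector of norm $\inf_\Phi\|F\|$. Finally, (17) and $2K\sqrt{B\Lambda_u}\le aB+K^2\Lambda_u/a$ give

$$\|x_k-U(T_k)\|^2\le D^2+K^2\delta^2T_k/a.$$

Since $T_k\to\infty$ by (13), the sequence $x_k/T_k$ has the same limit as $U(T)/T$. □

## 4 Test problems and discussions

The problems of this section are treated analytically. Each one rules out a natural strengthening of the results above.

**Problem 4.1.** *Continuity cannot replace (A1) in Theorem 1(a).* Let $\Phi=\{0\}\times\mathbf R$ and $F=\nabla f$, where

$$f(s,w)=s+\sqrt{s^2+e^{-2w}}.$$

This function is smooth, convex and positive, and $f(0,w)=e^{-w}$. By Lemma 1(c), $\nu=0$. However, the first component of $F$ equals $1$ on $\Phi$, so $\|F_k\|\ge1$ for all $k$.

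**Problem 4.2.** *Under (A2), $\nu=0$ does not imply $F_k\to0$.* Let $\Phi=\{0\}\times\mathbf R$ and $F(s,w)=(s+\varphi(w),\psi(w))$, where

$$\varphi(w)=\sum_{i\ge1}\max\{0,\,1-2^{-i}|w-8^i|\},\qquad\psi(w)=-\frac14\int_w^\infty\varphi'(t)^2dt.$$

The mapping $F$ is Lipschitz continuous. For the differences between two points, the Cauchy-Schwarz inequality gives $\Delta\psi\,\Delta w\ge(\Delta\varphi)^2/4$. So the left side of (2) is at least $(\Delta s+\Delta\varphi/2)^2$, and $F$ is monotone. Also, $-\frac12\le\psi<0$, $\psi(w)\to0$ as $w\to\infty$, and $|\psi|\ge2^{-i-1}$ on $I_i=[8^i-2^i,8^i+2^i]$.

The reference sequence from the origin is $u_j=(0,w_j)$, where

$$w_{j+1}=w_j+|\psi(w_{j+1})|,\qquad p_j=\big(\varphi(w_{j+1})/2,\ \psi(w_{j+1})\big).$$

Hence $w_j\to\infty$ and $w_j\le j/2$. The interval $I_i$ contains at most $4^{i+1}+1$ of the points $w_j$, and it is not reached before index $8^i$. So $\varphi(w_j)\ne0$ for only $O(m^{2/3})$ indices $j\le m$. Since $0\le\varphi\le1$ and $\psi(w_j)\to0$, we get $\nu=0$.

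Now consider any run $x_k=(0,\omega_k)$ of Algorithm 1. The increment $\omega_{k+1}-\omega_k$ equals $\lambda_k|\psi|$, with $\psi$ evaluated at the second coordinate of $z_k$. By Lemma 3, $\varsigma/M\le\lambda_k\le\varsigma/\sigma$ and $\|z_k-x_k\|\le2/\sigma$. Thus $\omega_k$ increases to infinity in steps of at most $1/\sigma$. It passes within $1/\sigma$ of $8^i$ for all large $i$, so $\limsup\|F_k\|\ge1$.

The last two constructions use a convex function $h:\mathbf R^n\to\mathbf R$ and its proximal mapping

$$\operatorname{prox}_h(x)=\arg\min_y\{h(y)+\tfrac12\|y-x\|^2\}.$$

The mapping $F^h=I-\operatorname{prox}_h$ is monotone and $1$-Lipschitz, and $F^h(y+g)=g$ if and only if $g\in\partial h(y)$. Directly from the definition, for convex $h\ge h_0$,

$$h(\operatorname{prox}_{h_0}(x))=h_0(\operatorname{prox}_{h_0}(x))\quad\Longrightarrow\quad F^h(x)=F^{h_0}(x). \tag{24}$$

**Problem 4.3.** *For general $F$, the condition $\inf_\Phi\|F\|=0$ does not imply $\liminf\|F_k\|=0$.* We use the known phenomenon that a stationary sequence of a convex function need not be minimizing [2]. Let $\Phi=\{(s,w_1,w_2):s\ge0\}$ and $F=F^h$, where

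$$h(s,w_1,w_2)=\max\Big\{s,\ \max_{0\le t\le1}(tw_1-t^2w_2)-1\Big\}.$$

For $0<t\le1$, the inner maximum at $y=(0,4/t,2/t^2)$ equals $2$ and is attained at $t$. Hence $g=(0,t,-t^2)\in\partial h(y)$, and $F(y+g)=g$ with $y+g\in\Phi$. Thus $\inf_\Phi\|F\|=0$.

On the other hand, (24) with $h_0=\max\{s,-1\}$ gives $F(s,0,0)=(\min\{1,\max\{0,s+1\}\},0,0)$. If MLSTM starts at the origin, then $g_0$ is a positive multiple of $(1,0,0)$, and so $x_1=0$. The same step is repeated forever, with $\|F_k\|=1$.

We now show that the term $\delta D$ in (22) is forced by the problem class, whatever the method. The proof hides a random direction, in the tradition of Nemirovski and Yudin [15].

**Theorem 3.** Let $n\ge3$, $\Phi=\{(s,w)\in\mathbf R\times\mathbf R^{n-1}:s\ge0\}$ and $0<\delta\le D/32$. Consider any method, possibly randomized, that accesses $F$ only through its values at no more than $m$ points of $\mathbf R^n$ and returns $\hat x\in\Phi$. Then there are a monotone $1$-Lipschitz mapping $F$ and a point $u\in\Phi$, with $\|u\|=D$ and $\|F(u)\|=\delta$, such that

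$$\operatorname{Prob}\Big(\|F(\hat x)\|<\tfrac14\sqrt{\delta D}\Big)\le(m+1)\,e^{-(n-1)/512}.$$

*Proof.* Put $\varepsilon=\sqrt{\delta D/8}$, so that $2\delta\le\varepsilon\le D/16$. For a unit vector $\theta\in\mathbf R^{n-1}$, define

$$h_0(s,w)=\max\{\varepsilon s,\ -2\varepsilon^2,\ \varepsilon(\|w\|-2D)\},\qquad\ell_\theta(w)=\delta(\theta^Tw-D/2),\qquad h_\theta=\max\{h_0,\ell_\theta\}.$$

At $(0,(D-\delta)\theta)$ we have $\ell_\theta>0=h_0$. Hence $F^{h_\theta}(u)=(0,\delta\theta)$ for $u=(0,D\theta)\in\Phi$.

Next, let $x\in\Phi$ and $(s',w')=\operatorname{prox}_{h_0}(x)$. Since $h_0$ is $\varepsilon$-Lipschitz, $s'\ge-\varepsilon$. So the constant piece of $h_0$ is inactive at $(s',w')$, and the third piece can be active only if $w'\neq0$. Therefore $F^{h_0}(x)$ is a convex combination of two orthogonal vectors of length $\varepsilon$. This gives

$$\|F^{h_0}(x)\|\ge\varepsilon/\sqrt2=\tfrac14\sqrt{\delta D},\qquad\forall x\in\Phi. \tag{25}$$

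Now fix any $x\in\mathbf R^n$, again with $(s',w')=\operatorname{prox}_{h_0}(x)$. By (24), $F^{h_\theta}(x)\ne F^{h_0}(x)$ requires $\ell_\theta(w')>h_0(s',w')$. Since $h_0\ge-\delta D/4$, this implies $\theta^Tw'>D/4$. It also implies $\|w'\|<4D$, because otherwise

$$\varepsilon(\|w'\|-2D)\ge\delta\|w'\|\ge\ell_\theta(w').$$

So it requires $w'\ne0$ and $\theta^Tw'/\|w'\|>1/16$.

For $\theta$ uniform on the unit sphere of $\mathbf R^{n-1}$, a fixed unit vector $v$ and $0\le t<1$, we have $\operatorname{Prob}(\theta^Tv\ge t)\le e^{-(n-1)t^2/2}$ [3, Lemma 2.2]. Thus the two mappings differ at $x$ with probability at most $e^{-(n-1)/512}$.

Fix the random choices of the method and run it on $F^{h_0}$. Its queries and its output form at most $m+1$ points, which do not depend on $\theta$. Except with probability at most $(m+1)e^{-(n-1)/512}$, the mapping $F^{h_\theta}$ agrees with $F^{h_0}$ at all of them. In that event the run on $F^{h_\theta}$ is identical, and its output has residual at least $\frac14\sqrt{\delta D}$ by (25). Averaging over the random choices of the method shows that some $\theta$ has the stated property. □

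Under (A2) and for $0<\delta\le D$, inequality (22) shows that Algorithm 1 reaches a residual $O(\sqrt{\delta D})$ within $\lceil D/\delta\rceil$ iterations. Each iteration uses a bounded number of evaluations, because $t_k\ge c_0/\vartheta$ by (3) and (13). By Theorem 3, improving this accuracy by more than a constant factor requires, in the worst case, a number of evaluations exponential in $n$.

## 5 Applications of the results

### 5.1 Image restoration with noisy data

Let $w=H\bar x+e$ be an observed image, where $\bar x\in\Phi$ is the true image and $\|e\|=\delta>0$. Assume that the blurring matrix $H$ is square and satisfies $x^THx\ge0$ for all $x$. Then $F(x)=Hx-w$ is monotone and Lipschitz continuous, but it need not have a zero in $\Phi$.

Theorem 2 applies with $u=\bar x$ and $D=\|x_0-\bar x\|>0$. For any closed convex $\Phi$, such as a box of pixel values, MLSTM finds an admissible image with $\|Hx_j-w\|^2\le C'(\delta^2+2\delta D)$ within $\lceil D/\delta\rceil$ iterations. For $\Phi=\mathbf R^n$, it reaches $\|Hx_j-w\|^2\le2C'\delta^2$ within $\lceil D^2/\delta^2\rceil$ iterations. The constant depends on $H$ only through $\|H\|$, so singular blurs are included.

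### 5.2 Logistic regression with separable data

Let $\Phi=\mathbf R^n$ and $F=\nabla f$, where $f$ is convex, bounded below and has a Lipschitz gradient. Then $u_{j+1}=Ju_j$, and convexity gives $f(u_j)-f(u_{j+1})\ge\|p_j\|^2$. Taking $u=x_0$ in (19), we obtain

$$\sum_{k=0}^\infty\|F_k\|^2\le C\big(f(x_0)-\inf f\big).$$

So the whole sequence $F_k$ tends to zero, whether or not $f$ has a minimizer. This covers the loss $f(x)=\sum_i\log(1+e^{-a_i^Tx})$ when some $x$ satisfies $a_i^Tx>0$ for all $i$. In that case $f>0=\inf f$, and (1) has no solution.

## 6 Conclusion

The global convergence theorem for the modified Liu-Storey scheme has been extended to monotone systems that may have no solution, and to all directions satisfying (3). For Lipschitz mappings, $\nu=0$ is necessary and sufficient for the residuals to vanish in mean square. It remains sufficient under uniform continuity. For uniformly continuous inward mappings and for affine mappings, the original conclusion $\liminf\|F_k\|=0$ holds under the weakest possible condition, $\inf_\Phi\|F\|=0$.

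The proofs use monotonicity itself, so they do not cover the pseudomonotone mappings that can be handled in the solvable case. We also leave open whether $\inf_\Phi\|F\|=0$ forces the whole sequence $F_k$ to tend to zero for every inward Lipschitz monotone mapping.
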